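\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf Fair Federated Learning with Malicious Agents:\\ A Tight Communication Tradeoff, Attained Over the Air}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much communication minmax federated learning needs when up to $f$ of the $N$ agents are malicious. For convex Lipschitz losses on $\R^m$, the goal is to bring all but $k$ honest agents within $\eps$ of the honest minmax value. Unlimited communication achieves $k=f$. We prove that, for every communication budget $T$ between a fixed polynomial and $e^{cf}$, the best possible $k$ is of order $f+f\min\{1/(\eps\sqrt{\ln T}),\,m/\ln T\}$, capped at $N$. Thus $k=O(f)$ requires exponential communication. The lower bound holds for all randomized interactive protocols, even over authenticated noiseless links, and even if the malicious agents only poison their losses. For $m\ge\eps^{-2}$, the tradeoff is attained by Over-the-Air Computation, despite unknown fading, receiver noise and jamming.
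\end{abstract}

\section{INTRODUCTION}

Consider $N$ agents that train a common model $\theta\in\Theta\subset\R^m$ with the help of a central unit. The private data of agent $i$ define a loss $g_i(\theta)$. With heterogeneous data, a model with a small average loss may serve some agents poorly. A fair alternative \cite{mohri} is
\begin{equation}\label{eq:minmax}
\min_{\theta\in\Theta}\ \max_i\ g_i(\theta).
\end{equation}
Oksuz, Molinari, Sprekeler and Raisch \cite{source} solve (\ref{eq:minmax}) over a wireless channel that superimposes all transmissions with unknown coefficients. They leave resilience to malicious agents as the next problem.

Fairness and resilience are in conflict, because (\ref{eq:minmax}) gives control to whichever agent claims to be worst off. If $f$ agents may be malicious, some honest agents must go unprotected. Minimizing the $(f+1)$-th largest reported loss, as in the work of Liu and Vaidya \cite{liu}, limits their number to $f$. This objective is nonconvex, however, and it is unclear whether it can be approximated without collecting the entire loss functions. Robust aggregation rules, whether digital \cite{blanchard,yin} or over the air \cite{sifaou}, address the average loss. Results on the communication cost of convex optimization \cite{vempala,ghadiri} and of minmax learning \cite{bai} assume honest agents.

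In this paper, we characterize the tradeoff between fairness and communication. Let $k^*(T)$ be the smallest number of unprotected honest agents that can be guaranteed at accuracy $\eps$ with $T$ transmitted bits. For all $T$ between a fixed polynomial in $Nm/\eps$ and $e^{cf}$, we show that
\begin{equation}\label{eq:main}
k^*(T)\asymp\min\Big\{N,\ f+f\min\Big\{\frac{1}{\eps\sqrt{\ln T}},\frac{m}{\ln T}\Big\}\Big\}.
\end{equation}
With polynomial communication, each malicious agent therefore deprives about $\min\{1/\eps,m\}$ honest agents of their guarantee, up to a logarithm. For $m\ge\eps^{-2}$, the same formula holds with $T$ counting uses of a noisy fading multiple access channel. To our knowledge, no superpolynomial communication lower bound was known for this problem.

The closest results concern the running time of learning halfspaces with margin $\eps$ from noisy examples. The ratio $1/(\eps\sqrt{\ln(1/\eps)})$ is achievable in polynomial time \cite{long}, and ratio $A$ in time $e^{O(1/(A\eps)^2)}$ times a polynomial \cite{birnbaum}. These predictors are not halfspaces. The proper learner of \cite{dkm} has additional logarithms in the exponent. Our algorithm shares the use of random directions with \cite{long}. It returns a single parameter vector, handles all convex Lipschitz losses, and loses no logarithm. Its main tool is a reweighted centerpoint lemma, in the spirit of the dimension-free theorems of \cite{adiprasito}. Our lower bound reduces set disjointness to a question about convex hulls. Such a reduction gives polynomial bounds for honest parties \cite{braverman}. Here the unknown identities of the malicious agents make the bound exponential.

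Section II states the problem. Section III describes the algorithm, and Section IV proves the upper bounds. Section V proves the lower bound and (\ref{eq:main}). Section VI gives an example, and Section VII concludes.

\section{PROBLEM SETUP}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, $\mathbf P_\Theta$ for the projection onto $\Theta$, and $\Phi$ for the standard normal distribution function. The letters $c,C$ denote positive absolute constants that may change between statements. The symbol $\asymp$ means equality up to such constants, and $\poly$ denotes a fixed polynomial. Throughout, $0<\eps\le1/2$ and $f\ge1$.

\subsection{Resilient Minmax Formulation}

An unknown set $H\subset\{1,\dots,N\}$ of at least $N-f$ agents is honest. The other agents may collude, may know all data, signals and channel coefficients, and may deviate from the protocol. Let
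\begin{equation}
\alpha^*=\min_{\theta\in\Theta}\max_{i\in H}g_i(\theta),
\end{equation}
and let $\theta^*$ be a minimizer. A protocol is \emph{$(k,\eps)$-fair} if, for all admissible losses and all attacks, its output $\hat\theta\in\Theta$ satisfies
\begin{equation}
\big|\{i\in H:\ g_i(\hat\theta)>\alpha^*+\eps\}\big|\le k
\end{equation}
with probability at least $2/3$.

If the agents can report their entire losses, then $k=f$ is achievable. The $(f+1)$-th largest reported loss is at most $\alpha^*$ at $\theta^*$, and hence also at its own minimizer.

No $k<f$ is achievable when $N\ge2f$ and $\Theta$ is the unit ball. To see this, fix a unit vector $e$. Give $f$ agents the loss $\|\theta-e\|$, another $f$ agents the loss $\|\theta+e\|$, and the rest the loss zero. Let everyone follow the protocol. Either group may be the malicious one, and no output satisfies both.

\subsection{Communication Models}

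Protocols may be randomized and interactive, and local computation is unrestricted. The downlink is reliable and is not counted. The \emph{cost} is the worst-case uplink communication in one of two models.

\emph{Private links.} The central unit polls agents for bits over noiseless authenticated links. The cost is the total number of bits.

\emph{Over the air.} In round $t$, the central unit chooses a length $d$. Every agent, honest or not, sends $s_i(t)\in\R^d$ with $\|s_i(t)\|^2\le d$. The central unit receives
\begin{equation}\label{eq:channel}
\sum_{i=1}^N\lambda_i(t)s_i(t)+w(t),\qquad w(t)\sim\mathcal N(0,I_d),
\end{equation}
at a cost of $d$ channel uses. This is the channel of \cite{source} with a power limit and receiver noise added. Without a power limit, one malicious agent could erase everything. The noise prevents a channel use from carrying infinitely many bits.

\section{RESILIENT FAIR OVER-THE-AIR LEARNING (ResFAir) ALGORITHM}

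Put $\gamma=\eps/6$. The central unit searches for $\alpha^*$ by bisection on $[0,2]$. At a level $\alpha$, it runs a routine that must do one of the following:
\begin{itemize}
\item return a point of $\Theta$ at which at most $k$ honest losses exceed $\alpha+4\gamma$;
\item report failure, which is allowed only if $\alpha<\alpha^*$.
\end{itemize}
A success lowers the upper end of the interval to $\alpha$, and a failure raises the lower end. After $O(\ln(1/\eps))$ levels, the interval has length at most $2\gamma$. The last returned point then has at most $k$ honest losses above $\alpha^*+\eps$. If no point was returned, any point of $\Theta$ has this property.

The routine broadcasts \emph{probes} $x\in\R^m$. Let $p=\mathbf P_\Theta(x)$, and let $e=(p-x)/\|p-x\|$, with $e=0$ if $p=x$. The agents in
\begin{equation}
S=\{i\in H:\ g_i(p)>\alpha+4\gamma\}
\end{equation}
are said to \emph{complain}. Each of them takes a subgradient $\partial g_i(p)$ and computes the unit vector $a_i$ in the direction of $e-\partial g_i(p)$. If that vector is zero, $a_i$ is an arbitrary unit vector.

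To \emph{aggregate} vectors $\varphi_i\in\R^d$ of norm at most one, the agents in $S$ send $\sqrt d\,\varphi_i$ in $r$ consecutive rounds, while the other honest agents are silent. The central unit averages what it receives and divides by $\sqrt d$. As in \cite{source}, an aggregate of the constant $1$ is used for normalization.

The routine is given in Algorithm 1. It has an integer parameter $n\ge4$, and we set
\begin{equation}
\sigma=n\gamma,\qquad \tau=1/(600n).
\end{equation}
It maintains a finite set $A$ of candidates in the unit ball. For a probability vector $q$ on $A$ and $z\in\R^m$, let $\omega(\theta)=\sqrt{q(\theta)/|A|}$ and
\begin{equation}\label{eq:Z}
Z_n(z,q)=\sum_{\theta_1,\dots,\theta_n\in A}e^{-\|\sum_j\theta_j-z\|^2/(2\sigma^2)}\prod_{j=1}^n\omega(\theta_j).
\end{equation}
The probe is $x=z/n$, where $(z,q)$ maximizes $Z_n$. A maximizer exists, since $Z_n$ is continuous and tends to zero, uniformly in $q$, as $\|z\|\to\infty$.

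A complaining agent finds the smallest $R_i\ge\sigma$ such that
\begin{equation}\label{eq:R}
q\{\theta:\ \ip{a_i}{\theta-x}<-R_i\}\le1/(4n).
\end{equation}
With $\psi(t)=\Phi(-2-t)$ and $G\sim\mathcal N(0,1)$, it defines the test
\begin{align}\label{eq:test}
\varphi_i(v)={}&\Pr\Big[\ip{a_i}{v-x}+\sqrt{R_i^2-\sigma^2}\,G\le-2R_i\Big]\nonumber\\
&-\psi(\gamma/R_i),
\end{align}
which takes values in $[-1,1]$.

\begin{algorithm}[tb]
\caption{ResFAir at level $\alpha$}
\begin{algorithmic}[1]
\REQUIRE a $\gamma$-net $A=A_0$ of the unit ball, $|A_0|\le(3/\gamma)^m$
\WHILE{$A\neq\emptyset$}
\STATE The central unit maximizes (\ref{eq:Z}) and broadcasts $x,q$.
\STATE The agents in $S$ aggregate $1$, with result $\hat W$.
\STATE If $\hat W\le k/(2\kappa)$, the probe is \emph{accepted}: return $\mathbf P_\Theta(x)$.
\STATE The central unit broadcasts $K$ batches of $P$ fresh independent points $v\sim\mathcal N(0,\sigma^2I_m)$.
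\STATE For each $v$, the agents in $S$ aggregate $\varphi_i(v)$. Let $y(v)$ be the result divided by $\hat W$.
\STATE For each $\theta\in A$, let $\hat F(\theta)$ be the median of the $K$ batch averages of
$e^{(2\ip{\theta}{v}-\|\theta\|^2)/(2\sigma^2)}\,y(v)$.
\STATE Remove from $A$ every $\theta$ with $\hat F(\theta)>2\tau$.
\ENDWHILE
\STATE Report failure.
\end{algorithmic}
\end{algorithm}

The integers $r,K,P$ are fixed in the next section. The following assumptions hold throughout, and the last one defines $\kappa$.

\begin{assumption}
The set $\Theta$ is a nonempty closed convex subset of the unit ball.
\end{assumption}

\begin{assumption}
Each $g_i$ is convex and $1$-Lipschitz on $\R^m$, with values in $[0,2]$ on $\Theta$.
\end{assumption}

\begin{assumption}
The coefficients $\lambda_i(t)\in[0,1]$ and the noise vectors are mutually independent. The means $\mu_i=\E[\lambda_i(t)]$ are unknown, do not depend on $t$, and are at least $1/\kappa$ for a known $\kappa\ge1$.
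\end{assumption}

\section{CONVERGENCE PROPERTIES}

The first two lemmas describe what the central unit learns from a probe.

\begin{lemma}\label{lem:cut}
If $\alpha\ge\alpha^*$, then $\ip{a_i}{\theta^*-x}\ge2\gamma$ for all $i\in S$.
\end{lemma}
\begin{proof}
Let $\xi=\partial g_i(p)$. Convexity gives $\ip{-\xi}{\theta^*-p}>4\gamma$, and the projection property gives $\ip{e}{\theta^*-p}\ge0$. Since $\|\xi\|\le1$, we also have $\ip{e-\xi}{p-x}\ge0$. Add these inequalities and use $\|e-\xi\|\le2$.
\end{proof}

\begin{lemma}\label{lem:agg}
Let $0<\tau\le1$ be arbitrary, and let $k\ge32\kappa f/\tau$. Suppose that at most $J$ aggregations are made, with $r=\lceil C\kappa J/\tau^2\rceil$. With probability at least $0.9$, the following holds at every probe. If the probe is accepted, then $|S|\le k$. Otherwise $S\ne\emptyset$, and each aggregate divided by $\hat W$ is within distance $\tau$ of $\sum_{i\in S}h_i\varphi_i$, where $h_i=\mu_i/\sum_{j\in S}\mu_j$.
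\end{lemma}
\begin{proof}
Put $\eta=\tau/32$, $W=\sum_{i\in S}\mu_i$ and $\bar W=\max\{W,k/\kappa\}\ge1$. An aggregate equals $\sum_{i\in S}\mu_i\varphi_i$ plus two errors. The malicious agents contribute a vector of norm at most $f\le\eta\bar W$. Given the past, fading and noise contribute a vector with second moment at most $(|S|+1)/r\le2\kappa\bar W^2/r$. By Markov's inequality and a union bound, with probability at least $0.9$ every total error has norm at most $2\eta\bar W$.

If $W>k/\kappa$, then $\hat W\ge(1-2\eta)W>k/(2\kappa)$. Acceptance therefore implies $|S|\le\kappa W\le k$. If $W<k/(4\kappa)$, then $\hat W\le(1/4+2\eta)k/\kappa$, and the probe is accepted. At a rejected probe we thus have $\bar W\le4W$, and every error is at most $8\eta W$. The error of the ratio is at most $16\eta/(1-8\eta)\le\tau$.
\end{proof}

Lemma \ref{lem:agg} provides statistical queries of tolerance $\tau$; see \cite{fgv} for their use in convex optimization. If the probe were the mean of $A$, a complaint might exclude only an $O(\gamma)$ fraction of the candidates, which this tolerance would mask. The next two lemmas raise the signal to order $1/n$, at the price of reweighting the candidates by a factor $e^{2/\sigma^2}$. Inequality (\ref{eq:opt}) below is related to entropic independence \cite{anari}.

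\begin{lemma}\label{lem:center}
Let $(z,q)$ maximize (\ref{eq:Z}), and let $x=z/n$. Then:
\begin{itemize}
\item[$(i)$] $q(\theta)\le e^{2/\sigma^2}/|A|$ for all $\theta\in A$;
\item[$(ii)$] for all $h\in\R^m$ and all $B\subset A$ with $nq(B)<1$,
\[
\ln\sum_{\theta\notin B}q(\theta)e^{-\ip{h}{\theta-x}}\ge\frac2n\ln\big(1-nq(B)\big)-\frac{\sigma^2\|h\|^2}{4n}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Let $Q$ be the distribution on $A^n$ proportional to the summands of $Z_n(z,q)$, and let $X=\sum_j\theta_j-z$. For $y\in\R^m$ and $w:A\to[0,\infty)$ with $\E_qw>0$, maximality gives $Z_n(z+y,qw/\E_qw)\le Z_n(z,q)$. This reads
\begin{equation}\label{eq:opt}
\E_Q\Big[e^{(2\ip{y}{X}-\|y\|^2)/(2\sigma^2)}\prod_j\sqrt{w(\theta_j)}\Big]\le(\E_qw)^{n/2}.
\end{equation}
Take $y=0$ and $w=1+t\mathbf 1_{\{\theta\}}$. Equality holds at $t=0$, so the derivatives of the two sides agree there. As $Q$ is symmetric, every marginal of $Q$ equals $q$.

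For $(ii)$, take $w(\theta)=e^{-\ip{h}{\theta-x}}\mathbf 1_{\{\theta\notin B\}}$ and $y=\sigma^2h/2$. The terms in $X$ cancel, and the left side of (\ref{eq:opt}) becomes
\[
e^{-\sigma^2\|h\|^2/8}\,Q\{\text{no }\theta_j\text{ lies in }B\}.
\]
The probability is at least $1-nq(B)$, which proves $(ii)$.

For $(i)$, compare $(z,q)$ with the uniform distribution on $A$ and $n$ times its mean. A sum of $n$ independent candidates has total variance at most $n$, so Jensen's inequality gives $Z_n(z,q)\ge e^{-n/(2\sigma^2)}$. Since $Z_n(z,q)\le(\sum_\theta\omega(\theta))^n$, we obtain
\[
\sum_\theta\omega(\theta)\ge e^{-1/(2\sigma^2)}.
\]
Let $z'$ maximize $Z_{n-1}(\cdot,q)$. The gradient vanishes at $z'$, so $z'$ is the mean of $\theta_1+\dots+\theta_{n-1}$ under the normalized summands. By Jensen's inequality, for all $\theta\in A$,
\[
Z_{n-1}(z'-\theta,q)\ge e^{-1/(2\sigma^2)}Z_{n-1}(z',q).
\]
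It follows that
\begin{align*}
Z_n(z,q)\ge Z_n(z',q)&=\sum_\theta\omega(\theta)Z_{n-1}(z'-\theta,q)\\
&\ge e^{-1/\sigma^2}Z_{n-1}(z',q).
\end{align*}
Because $q$ is the marginal of $Q$,
\[
q(\theta)=\omega(\theta)\frac{Z_{n-1}(z-\theta,q)}{Z_n(z,q)}\le e^{1/\sigma^2}\sqrt{q(\theta)/|A|}.
\]
Squaring proves $(i)$.
\end{proof}

\begin{lemma}\label{lem:test}
For $i\in S$, let $F_i(\theta)=\E_{v\sim\mathcal N(\theta,\sigma^2I)}[\varphi_i(v)]$. Then $F_i(\theta)\le0$ whenever $\ip{a_i}{\theta-x}\ge\gamma$. Moreover, $\E_qF_i\ge1/(100n)$.
\end{lemma}
\begin{proof}
Write $R=R_i$ and $u=\ip{a_i}{\theta-x}$. By (\ref{eq:test}),
\[
F_i(\theta)=\psi(u/R)-\psi(\gamma/R).
\]
The first claim holds because $\psi$ is decreasing.

We have $\psi'(t)=-c_0e^{-2t-t^2/2}$ with $c_0=e^{-2}/\sqrt{2\pi}>0.0539$. Let $\Psi(t)=(\psi(t)-\psi(0))/c_0$. For $t>-2$, the derivative of $\Psi(t)-(e^{-t}-1)$ has the sign of $t$, so $\Psi(t)\ge e^{-t}-1$. For $t\le-1$, we have $\Psi(t)\ge\Psi(-1)>2.5$. Hence, for every $t$,
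\begin{equation}\label{eq:Psi}
\Psi(t)\ge e^{-t}\mathbf 1_{\{t\ge-1\}}-1+\tfrac34\mathbf 1_{\{t\le-1\}}+\tfrac{11}4\mathbf 1_{\{t<-1\}}.
\end{equation}

Apply Lemma \ref{lem:center}$(ii)$ with $h=a_i/R$ and $B=\{u<-R\}$. By (\ref{eq:R}), $nq(B)\le1/4$, so $\ln(1-nq(B))\ge-\frac43nq(B)$. Using $t-1\ge\ln t$ and $\sigma^2/(nR^2)\le\gamma/R$, we get
\[
\E_q\big[e^{-u/R}\mathbf 1_{\{u\ge-R\}}\big]-1\ge-\tfrac83q(B)-\frac{\gamma}{4R}.
\]
Together with (\ref{eq:Psi}), this gives
\[
\E_q\Psi(u/R)\ge\tfrac34q\{u\le-R\}-\frac{\gamma}{4R}.
\]
Since $\gamma/R\le1/n\le1/4$ and $\Psi'\le-1/2$ on $[0,1/4]$, we also have $-\Psi(\gamma/R)\ge\gamma/(2R)$. Therefore,
\[
\E_qF_i\ge c_0\Big(\tfrac34q\{u\le-R\}+\frac{\gamma}{4R}\Big).
\]
If $R=\sigma$, then $\gamma/(4R)=1/(4n)$. If $R>\sigma$, then minimality of $R$ gives $q\{u\le-R\}\ge1/(4n)$. In both cases, $\E_qF_i\ge3c_0/(16n)\ge1/(100n)$.
\end{proof}

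These lemmas give the main upper bound.

\begin{thm}\label{thm:upper}
If $k\ge C\kappa f$, then ResFAir, with suitable parameters, is $(k,\eps)$-fair and uses at most
\begin{equation}\label{eq:upper}
\poly(m,1/\eps,\kappa)\,\exp\Big(C\Big(\frac{\kappa f}{k\eps}\Big)^2\Big)
\end{equation}
channel uses, for every $N$. Over private links, the same holds with $\kappa=1$ and $2N$ bits in place of each channel use.
\end{thm}
\begin{proof}
Choose $n=\min\{\lfloor k/(19200\kappa f)\rfloor,\lceil4/\eps\rceil\}$. Then $n\ge4$ and $k\ge32\kappa f/\tau$. We allow at most
\[
I=\poly(m,1/\eps)\,e^{2/\sigma^2}
\]
probes over all levels, and show below that this suffices. Let $P=\lceil32e^{1/\sigma^2}/\tau^2\rceil$, and let $K$ be the least odd integer above $8\ln(10|A_0|I)$. There are at most $J=I(1+KP)$ aggregations. Choose $r$ by Lemma \ref{lem:agg}.

Consider a rejected probe. Let $\varphi=\sum_{i\in S}h_i\varphi_i$ and $F=\sum_{i\in S}h_iF_i$. Both are fixed before the points $v$ are drawn. For $\theta\in A$, let $\rho(v)$ be the exponential factor in Step 7. It is the density of $\mathcal N(\theta,\sigma^2I)$ relative to $\mathcal N(0,\sigma^2I)$, so
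\[
\E\rho=1,\qquad\E[\rho\varphi]=F(\theta),\qquad\E\rho^2\le e^{1/\sigma^2}.
\]
Call a batch good for $\theta$ if its average of $\rho$ is at most $3/2$ and its average of $\rho\varphi$ is within $\tau/2$ of $F(\theta)$. By Chebyshev's inequality, a batch is good with probability at least $3/4$. By Hoeffding's inequality, most batches are good except with probability $e^{-K/8}$.

With probability at least $0.8$, this holds for all candidates and probes, and the event of Lemma \ref{lem:agg} holds as well. Then $|y(v)-\varphi(v)|\le\tau$ for every queried $v$, however the attack depends on the points. Every good batch average in Step 7 is thus within $2\tau$ of $F(\theta)$, and
\begin{equation}\label{eq:est}
|\hat F(\theta)-F(\theta)|\le2\tau\quad\text{for all }\theta\in A.
\end{equation}

Suppose that $\alpha\ge\alpha^*$, and take $\theta^\circ\in A_0$ within $\gamma$ of $\theta^*$. Lemmas \ref{lem:cut} and \ref{lem:test} give $F(\theta^\circ)\le0$. By (\ref{eq:est}), $\theta^\circ$ is never removed, so failure is not reported. At every level, a returned point is valid by Lemma \ref{lem:agg}.

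It remains to count probes. Lemma \ref{lem:test} gives $\E_qF\ge6\tau$ at every level. Since $F\le1$, it follows that $q\{F>4\tau\}\ge2\tau$. All these candidates are removed, and by Lemma \ref{lem:center}$(i)$ they form at least a fraction $2\tau e^{-2/\sigma^2}$ of $A$. A level therefore takes at most $1+e^{2/\sigma^2}\ln|A_0|/(2\tau)$ probes, which justifies the choice of $I$.

The cost is $Jr\le\poly(m,1/\eps,\kappa)e^{6/\sigma^2}$. As $1/\sigma^2=36/(n\eps)^2$, this gives (\ref{eq:upper}). Over private links, each agent sends an unbiased rounding of its scalar to $\{-1,0,1\}$, with silent agents sending $0$, and the central unit adds the results. The proof of Lemma \ref{lem:agg} then applies with all $\mu_i=1$.
\end{proof}

ResFAir is not computationally efficient. For polynomial budgets, robust versions of the perceptron and ellipsoid methods come within logarithmic factors of (\ref{eq:main}).

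\begin{thm}\label{thm:efficient}
If $k\ge256\kappa f\min\{1/\eps,m\}$, there is a $(k,\eps)$-fair over-the-air protocol with $\poly(m,1/\eps,\kappa)$ channel uses. Each participant needs polynomially many arithmetic operations, projections, and loss and subgradient evaluations.
\end{thm}
\begin{proof}
Keep the bisection and the acceptance rule. It suffices to bound the number of rejected probes when $\alpha\ge\alpha^*$, and to report failure once the bound is exceeded.

If $k\ge192\kappa f/\eps$, use Lemma \ref{lem:agg} with $\tau=\gamma$ and start at $x=0$. Estimate $\sum_ih_ia_i$, project the estimate onto the unit ball to get $\hat a$, and move to $x+\gamma\hat a$. As long as $\|x-\theta^*\|\le1$, Lemma \ref{lem:cut} gives $\ip{\hat a}{\theta^*-x}\ge\gamma$. Each step thus lowers $\|x-\theta^*\|^2$ by at least $\gamma^2$, and there are at most $\gamma^{-2}$ steps.

If $k\ge256\kappa fm$, use $\tau=1/(8m)$. Maintain an ellipsoid $\{x+Ez:\|z\|\le1\}$ containing the ball of radius $\gamma$ around $\theta^*$, starting with $x=0$ and $E=2I_m$. Probe its center, and let $b_i=E^Ta_i/\|E^Ta_i\|$. Estimate $\sum_ih_ib_i$ and $\sum_ih_ib_ib_i^T$, the latter in Frobenius norm. After projection onto the corresponding convex sets, the estimates satisfy $\|\hat b\|\le1$, $\hat M\succeq0$ and $\mathrm{tr}\,\hat M=1$.

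Every point $x+Ez$ of the small ball has $0\le\ip{b_i}{z}\le1$, and hence $z^T\hat Mz-\ip{\hat b}{z}\le2\tau$. It therefore lies in the new ellipsoid
\[
z^T(I_m+\hat M/m)z-\ip{\hat b}{z}/m\le1+2\tau/m.
\]
After completing the square, the right side is at most $1+1/(2m^2)$, while $\det(I_m+\hat M/m)\ge1+1/m$. The volume is thus multiplied by at most $e^{-1/(12m)}$. There are at most $12m^2\ln(2/\gamma)$ steps.
\end{proof}

Over private links, the random sampling technique for linear programming \cite{clarkson,gartner} gives the full dependence on the dimension.

\begin{thm}\label{thm:sample}
Let $2f\le k<N$ and $d=\min\{m+1,N\}$. There is a $(k,\eps)$-fair protocol over private links with cost $\poly(N,m,1/\eps)\,(1+4d/k)^f$.
\end{thm}
\begin{proof}
For nonempty $U\subset H$, let $\theta_U$ be the unique minimizer over $\Theta$ of $\max_{i\in U}g_i(\theta)+\eps\|\theta\|^2/4$. Let $V(U)$ be the minimum, and put $V(\emptyset)=-\infty$. Call $i\in H\setminus U$ a violator if $V(U\cup\{i\})>V(U)$. By uniqueness, every honest agent that is not a violator has $g_i(\theta_U)\le V(U)\le\alpha^*+\eps/4$.

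Call $i\in U$ essential if $V(U\setminus\{i\})<V(U)$. The convex sets $\{\theta\in\Theta:g_i(\theta)+\eps\|\theta\|^2/4<V(U)\}$, $i\in U$, have empty intersection. By Helly's theorem, so does a subfamily of size at most $d$. This subfamily includes every essential agent.

Select each agent independently with probability $\pi=4d/(4d+k)$. With probability at least $(1+4d/k)^{-f}$, the selected set $U$ is contained in $H$. Condition on this event. Given the choices for the other agents, $i$ is a violator when omitted exactly if it is essential when selected. The expected number of violators is therefore at most $d(1-\pi)/\pi=k/4$. With probability at least $1/2$, there are at most $k/2$ violators. In that case $U\ne\emptyset$, since $|H|>k/2$.

The objective is $(\eps/2)$-strongly convex. The projected subgradient method with rounded messages therefore finds a point of $\Theta$ within $\eps/4$ of $\theta_U$, using a fixed polynomial number of bits. All agents then report their losses at this point with error at most $\eps/4$. In a successful trial, at most $k/2+f\le k$ reports exceed $\alpha^*+3\eps/4$.

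Make $\lceil4(1+4d/k)^f\rceil$ trials, and output the point whose $(k+1)$-th largest report is smallest. Some trial succeeds with probability at least $1-e^{-2}$. At most $k$ honest losses then exceed $\alpha^*+\eps$ at the output.
\end{proof}

\section{FUNDAMENTAL LIMITS}

The lower bound uses two known tools.

\begin{lemma}[\cite{ks,razborov}]\label{lem:disj}
Let Alice and Bob hold $X,Y\subset\{1,\dots,M\}$. Every public-coin protocol that decides whether $X\cap Y=\emptyset$, with error probability at most $0.4$ on every input, exchanges at least $cM$ bits in the worst case.
\end{lemma}

The second is the $\ell_1$ isometry property of expanders \cite{berinde}. We include a proof with the parameters that we need.

\begin{lemma}\label{lem:exp}
Let $\ell,s\ge1$ and $b\ge2$ be integers, $D=16\ell bs$, and $M=\lfloor b^{s/4}/3\rfloor$. There are $s$-element sets $B_1,\dots,B_M\subset\{1,\dots,D\}$ such that:
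\begin{itemize}
\item[$(i)$] any $r\le\ell$ of them cover at least $3rs/4$ elements;
\item[$(ii)$] $\|\sum_tz_t\mathbf 1_{B_t}\|_1\ge\frac s2\|z\|_1$ for all $z\in\R^M$ with at most $\ell$ nonzero entries.
\end{itemize}
\end{lemma}
\begin{proof}
Split the ground set into $s$ blocks of size $16\ell b$. Let each $B_t$ pick an independent uniform element of each block. For $r\le\ell$ fixed sets, expose the $rs$ picks in order. Each repeats an earlier one with conditional probability at most $1/(16b)$. More than $rs/4$ repeats thus occur with probability at most $2^{rs}(16b)^{-rs/4}=b^{-rs/4}$. Since $\sum_{r\ge1}M^rb^{-rs/4}\le1/2$, some choice satisfies $(i)$.

For $(ii)$, order the support of $z$ by decreasing $|z_t|$. Let $o_t$ count the elements of $B_t$ that lie in earlier sets. In each coordinate, keep the first term and subtract the absolute values of the others. This bounds the norm from below by $\sum_t|z_t|(s-2o_t)$. By $(i)$, $\sum_{t\le r}o_t\le rs/4$ for every $r$. Summation by parts gives $\sum_t|z_t|o_t\le s\|z\|_1/4$.
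\end{proof}

\begin{thm}\label{thm:lower}
Let $\Theta$ be the unit ball, let $2\le f\le k\le N/576$, and put
\[
\chi=\min\Big\{\frac{f}{(k\eps)^2},\ \frac mk,\ \frac Nk\Big\}.
\]
If a $(k,\eps)$-fair protocol over private links has cost at most $T$, where $T\ge1$, then
\begin{equation}\label{eq:lower}
T\ge c\,(1+\chi)^{cf}.
\end{equation}
Over the air, (\ref{eq:lower}) holds with $T\ln(NT)$ in place of $T$. Both bounds hold even if the malicious agents run the protocol faithfully on admissible losses.
\end{thm}
\begin{proof}
\emph{Parameters.} Let $\Gamma=7776^2$. If $\chi\le4\Gamma$, take $b=2$ and $s=\lfloor f\chi/(8\Gamma)\rfloor$. Otherwise, take $b=\lfloor\sqrt{\chi/\Gamma}\rfloor$ and $s=\lfloor f/2\rfloor$. In both cases,
\begin{equation}\label{eq:par}
s\le f/2,\qquad b^2s/f\le\chi/\Gamma,\qquad288bk\le N,
\end{equation}
and $s\ln b\ge cf\ln(1+\chi)-1$. It thus suffices to prove a bound of order $M=\lfloor b^{s/4}/3\rfloor$. We may assume $M\ge1$, since otherwise the claim is trivial.

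Apply Lemma \ref{lem:exp} with $\ell=\lceil17k/f\rceil\le18k/f$. Then $D\le288bsk/f$. Let $\nu=\lfloor f/(2s)\rfloor\ge f/(4s)$. By (\ref{eq:par}),
\[
D\le m,\qquad2D\nu\le N,\qquad\zeta:=D\eps/\sqrt s\le1/27.
\]
Regard $v_t=\mathbf 1_{B_t}/\sqrt s$ as a unit vector in $\R^m$, and write $v(z)=\sum_tz_tv_t$.

\emph{Reduction.} For each $j\le D$, Alice creates a group of $\nu$ agents with the loss
\[
\mathrm{dist}\big(\theta,\ \mathrm{conv}\{v_t:\ t\in X,\ j\notin B_t\}\big).
\]
If the hull is empty, the loss is the constant $2$. Bob creates $D$ groups from $Y$ in the same way. Alice also simulates the remaining agents, which have loss zero. All these losses are admissible.

The players run the protocol, announce all uplink bits, and simulate the central unit with public coins. Call a group unsatisfied if its loss at the output $\hat\theta$ exceeds $\eps$. The players declare that $X$ and $Y$ intersect if each of them has fewer than $\ell s/2$ unsatisfied groups. This takes two more bits.

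\emph{Intersecting sets.} Let $t\in X\cap Y$. Designate as malicious the $2s$ groups indexed by $j\in B_t$. They contain $2s\nu\le f$ agents. Every other loss vanishes at $v_t$, so $\alpha^*=0$. With probability at least $2/3$, at most $k+f\le2k$ agents have loss above $\eps$. There are then at most $2k/\nu\le8sk/f<\ell s/2$ unsatisfied groups, and the players answer correctly.

\emph{Disjoint sets.} Suppose that $X\cap Y=\emptyset$ but an intersection is declared. Let $U$ index the unsatisfied groups of Alice, so that $|U|<\ell s/2$. The $j$-th hull lies in the hyperplane $\theta_j=0$. Hence $\hat\theta_j\le\eps$ for all $j\le D$ outside $U$.

Each player has a satisfied group. There are therefore probability vectors $p$ on $X$ and $p'$ on $Y$ such that $v(p)$ and $v(p')$ are within $\eps$ of $\hat\theta$. Consequently,
\begin{equation}\label{eq:mass}
\sum_{j\notin U}v(p)_j\le2D\eps=2\zeta\sqrt s,
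\end{equation}
the same bound holds for $p'$, and $\|v(p-p')\|_1\le2\zeta\sqrt s$.

Call $t$ inner if $|B_t\setminus U|\le s/4$. There are fewer than $\ell$ inner indices, because by Lemma \ref{lem:exp}$(i)$ any $\ell$ of them would cover at least $\ell s/2$ elements of $U$. For any other index, the coordinates of $v_t$ outside $U$ sum to more than $\sqrt s/4$. By (\ref{eq:mass}), each of $p$ and $p'$ gives those indices total weight at most $8\zeta$.

Let $z$ be the restriction of $p-p'$ to the inner indices. The supports of $p$ and $p'$ are disjoint, so $\|z\|_1\ge2-16\zeta$. By Lemma \ref{lem:exp}$(ii)$ and $\|v_t\|_1=\sqrt s$,
\[
(1-8\zeta)\sqrt s\le\|v(z)\|_1\le(2\zeta+16\zeta)\sqrt s.
\]
This gives $\zeta\ge1/26$, a contradiction. The players therefore never err on disjoint sets, and Lemma \ref{lem:disj} yields $T+2\ge cM$.

\emph{Over the air.} For each channel use, each player announces the faded sum of the symbols of their agents, with rounding error at most $1/(100T)$. The sums have magnitude at most $N\sqrt T$, so this takes $O(\ln(NT))$ bits. The coefficients and the noise are generated by public coins. Shifting a unit-variance Gaussian by $\delta$ changes it by at most $|\delta|$ in total variation. The simulation can thus be coupled to the true execution except with probability $0.02$, and Lemma \ref{lem:disj} applies again.
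\end{proof}

The upper and lower bounds now combine into the main result.

\begin{thm}\label{thm:main}
Let $\Theta$ be the unit ball, let $2\le f\le N/2$, and suppose that
\[
C\ln(Nm/\eps)\le\ln T\le cf.
\]
Then the least $k$ for which a $(k,\eps)$-fair protocol of cost at most $T$ exists over private links satisfies (\ref{eq:main}). If $m\ge\eps^{-2}$, the same holds over the air, with constants depending only on $\kappa$.
\end{thm}
\begin{proof}
Put $L=\ln T$. The lower bound on $L$ makes all polynomial factors at most $\sqrt T$.

Theorem \ref{thm:upper} achieves some $k=O(f+f/(\eps\sqrt L))$ within the budget. Since $(1+4d/k)^f\le e^{8fm/k}$, Theorem \ref{thm:sample} achieves some $k=O(f+fm/L)$. The value $k=N$ needs no communication. If $m\ge\eps^{-2}$, then $1/(\eps\sqrt L)\le\max\{1,m/L\}$, so Theorem \ref{thm:sample} is not needed.

Conversely, $k\ge f$ by Section II-A, and there is nothing to prove if $k>N/576$. Otherwise, Theorem \ref{thm:lower} gives $f\ln(1+\chi)=O(L)$ in both models. As $L\le cf$ with $c$ small, this forces $\chi\le1$ and $f\chi=O(L)$. Since $N/k>1$, either $f^2/(k\eps)^2=O(L)$ or $fm/k=O(L)$. This is the lower bound in (\ref{eq:main}).
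\end{proof}

\section{ILLUSTRATIVE EXAMPLE}

The following is an asymptotic calculation. Fix $\kappa$, let $N=m=\lceil\eps^{-3}\rceil$ with $\eps\to0$, and allow $k=\lfloor N/1000\rfloor$ unprotected agents.

With unlimited communication, a constant fraction of the agents may be malicious. By Theorems \ref{thm:upper} and \ref{thm:lower}, tolerating any sufficiently small fixed fraction needs a cost $T$ with $\ln T\asymp\eps^{-2}$ in both models.

With a budget $T=\eps^{-a}$, for a large constant $a$, the largest tolerable fraction is of order $\eps\sqrt{\ln(1/\eps)}$. The efficient protocol of Theorem \ref{thm:efficient} tolerates a fraction of order $\eps$. No coding scheme or authentication mechanism can improve on it by more than a factor of order $\sqrt{\ln(1/\eps)}$ within this budget.

\section{CONCLUSION}

We have determined, up to constant factors, how many honest agents minmax learning must leave unprotected for each communication budget between a polynomial and $e^{cf}$. In high dimension, Over-the-Air Computation with unknown coefficients attains the same tradeoff as authenticated private links. The bounds are worst-case and their constants are large. In particular, the hard losses are distances to polytopes with exponentially many vertices.

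Two cases remain open. Over the air, for $m<\eps^{-2}$, Theorems \ref{thm:upper} and \ref{thm:efficient} match (\ref{eq:main}) only within a factor $O(\ln T)$. Beyond the budget $e^{cf}$, Theorems \ref{thm:sample} and \ref{thm:lower} have matching exponents over private links when $\chi=\min\{m,N\}/k$, but the exact exponent is not known in general.

\end{document}
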